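# On Fair Selection from Finite Pools in the Presence of Implicit Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emelianov, Gast, Gummadi and Loiseau [*Proc. of EC '20*] studied selection based on unbiased quality estimates whose variance depends on the candidate's group. In the limit of infinitely many candidates, they proved that demographic parity has higher utility than any weaker $\gamma$-rule, which in turn does at least as well as group oblivious selection. In a finite pool, however large, this ordering can fail.

We prove a non-asymptotic theorem that has theirs as its limit. Demographic parity strictly increases utility whenever group oblivious selection misses the proportional quota, in expectation, by at least *one standard deviation* of the usual two-proportion test. The constant one is optimal. We give a similar condition for comparing any two $\gamma$-rules. For the four-fifths rule, an expected violation of five candidates suffices, whatever the pool size and the variances. We also find the exact asymptotic threshold at which parity becomes beneficial, and we extend the parity result to any number of groups.

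## 1 Introduction

**Fairness mechanisms and implicit variance.** Quotas in hiring and admissions need not lower the quality of a selection. Kleinberg and Raghavan [10] proved this for biased evaluations. Emelianov et al. [4] proved it for unbiased evaluations with group-dependent variance, which they call *implicit variance*. They consider the $\gamma$-rule, under which each group's selection rate must be at least $\gamma$ times the other's. The values $\gamma=0$, $0.8$ and $1$ give group oblivious selection, the four-fifths rule and demographic parity. For normal qualities and noise, any selected fraction other than $1/2$, and $\gamma<1$, their Theorem 1 orders the utilities as
$$\mathcal U^{\rm dp}>\mathcal U^{\gamma}\ge \mathcal U^{\rm obl}\qquad\text{in the limit of infinitely many candidates.}\tag{1}$$

**What changes in a finite pool.** A quota has a cost that vanishes in the limit: it ignores which group happens to have the stronger applicants in the pool at hand. Fix any pool and selection sizes for which exact parity is feasible. With equal variances, group oblivious selection maximizes the posterior quality and is strictly better than parity. By continuity it remains so when the variances are close. Thus no pool size makes (1) true for all variances, and we need a criterion for when a quota gains more than it costs.

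**Our model and overview of our results.** We keep the model of [4] but do not pass to the limit. Our criteria use only the group sizes and the expected numbers selected from each group. These can be estimated without knowing the variances or observing true qualities.

- Theorem 1 gives the ordering (1) in finite pools, with an explicit lower bound on the gain. In particular, parity beats group oblivious selection once the expected disparity of the latter is one standard deviation. A $\gamma$-rule does so once it is violated in expectation by $1/(1-\gamma)$ candidates.
- Theorem 2 finds the exact asymptotic threshold for parity. It is $1/\sqrt3$ standard deviations for nearly equal variances, and its supremum is $1$. The constant in Theorem 1 therefore cannot be lowered.
- Theorem 3 extends the parity criterion to any number of groups.

**Related works.** Group-dependent noise goes back to Phelps [11]. The closest work is [4] and its journal version [5], which adds biases and group-dependent normal priors. Both compare utilities in the large-population limit, and [4] examines finite pools by simulation. Garg et al. [7] study a related admissions model with a continuum of students, and Celis et al. [3] extend [10] to rankings. We know of no earlier finite-pool version of (1).

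Counting standard deviations is customary in discrimination law [2], and the statistical errors of the four-fifths rule are analyzed in [9]. Those sources concern the detection of disparities rather than the utility of correcting them. Two of our lemmas have antecedents. The error term in Lemma 3.2 is, to leading order, the finite-sample correction of Burrows [1], which we need as an inequality at every sample size. Lemma 3.1(1) is a form of the principle that variability helps in a contest when fewer than half of the entrants win [6]. The use of a concave utility curve comes from [4].

## 2 The Model

### 2.1 The implicit variance model

There are $n=n_A+n_B$ candidates in two nonempty groups, and $p_G=n_G/n$. The decision maker selects $m=\alpha n$ of them, where $0<m<n$. Candidate $i$ in group $G_i$ has quality $W_i\sim N(\mu,\sigma_W^2)$, with $\sigma_W>0$. The decision maker observes
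$$\hat W_i=W_i+\sigma_{G_i}\varepsilon_i,\qquad \varepsilon_i\sim N(0,1).$$
All the $W_i$ and $\varepsilon_i$ are independent, and $\sigma_A>\sigma_B$. The utility $\mathcal U$ of an algorithm is the expected average quality of the candidates it selects.

Put
$$X_i=\frac{\hat W_i-\mu}{\sqrt{\sigma_W^2+\sigma_{G_i}^2}},\qquad s_G=\frac{\sigma_W^2}{\sqrt{\sigma_W^2+\sigma_G^2}},\qquad \bar s=\sum_Gp_Gs_G .$$
The $X_i$ are independent standard normal variables, $s_A<s_B$, and $\mathrm E[W_i\mid\hat W_i]=\mu+s_{G_i}X_i$. Hence the total surplus of any algorithm based on the estimates is
$$V:=m(\mathcal U-\mu)=\mathrm E\sum_{i\text{ selected}}s_{G_i}X_i .\tag{2}$$

### 2.2 Selection algorithms

The number of selected $A$-candidates must lie between $k_-=\max(0,m-n_B)$ and $k_+=\min(m,n_A)$. The *proportional quota* is $q=\alpha n_A$.

*Group oblivious.* This algorithm takes the $m$ highest estimates. Let $K$ be the number of $A$-candidates among them.

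*$\gamma$-rule.* Let $\mathcal B_\gamma$ be the smallest interval containing
$$\frac{\gamma mn_A}{\gamma n_A+n_B},\qquad \frac{mn_A}{n_A+\gamma n_B},\qquad\lfloor q\rfloor,\qquad\lceil q\rceil .$$
The first two numbers are the extreme counts allowed by the rule. The last two allow for rounding and are redundant when $q$ is an integer. Let $K^\gamma$ be the integer in $\mathcal B_\gamma$ closest to $K$. The algorithm takes the $K^\gamma$ best estimated $A$-candidates and the $m-K^\gamma$ best estimated $B$-candidates. This is the algorithm of [4], with the rounding made explicit. Its utility is $\mathcal U^\gamma$, and $\mathcal U^0=\mathcal U^{\rm obl}$.

*Demographic parity.* This is the case $\gamma=1$. If $q$ is an integer, then $K^1=q$.

We assume throughout that
$$\min(\alpha,1-\alpha)\,n_G\ge1\quad\text{for each group }G.\tag{3}$$
This holds automatically when $q$ is an integer.

### 2.3 Measuring disparity

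The *expected disparity* of the $\gamma$-rule is $D^\gamma=\mathrm EK^\gamma-q$ if $\alpha\le1/2$, and $D^\gamma=q-\mathrm EK^\gamma$ otherwise. We write $D=D^0$. *One standard deviation* means
$$S=\sqrt{\alpha(1-\alpha)\,n_An_B/n},$$
so that $(K-q)/S$ is the pooled two-proportion test statistic.

We will use a *reflection*: negate all the $X_i$ and exchange selected and rejected candidates. This replaces $\alpha$, $K$ and $q$ by $1-\alpha$, $n_A-K$ and $n_A-q$. It preserves $S$, the disparities and, because $\mathrm EX_i=0$, the surplus (2).

**Summary of the notation.** Let $\phi$, $\Phi$ and $\Phi^c$ be the standard normal density, distribution function and tail function.

| Symbol | Definition |
|---|---|
| $z(x)$ | $\Phi^{-1}(1-x)$ |
| $I(x)$ | $\phi(z(x))$, with $I(0)=I(1)=0$ |
| $h(x)$ | $x(1-x)/I(x)$, with $h(0)=h(1)=0$ |
| $F(k)$ | $s_An_A\,I(k/n_A)+s_Bn_B\,I((m-k)/n_B)$, for real $k\in[k_-,k_+]$ |
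| $L(k)$ | $\frac12s_A\,h(k/n_A)+\frac12s_B\,h((m-k)/n_B)$ |
| $\pi_G$ | probability that group oblivious selection takes a given $G$-candidate |

We have $I'=z$ and $z'=-1/I$, so $I$ and $F$ are concave. Lemma A.1 shows that $h$ is increasing on $[0,1/2]$.

## 3 Selection from a Finite Pool

### 3.1 Behavior of the selection algorithms

*Group oblivious.* For $\alpha<1/2$, the noisier group is overrepresented. The second part of the next lemma gives a converse: a large disparity forces a large ratio between the $s_G$.

**Lemma 3.1 (Group Oblivious Selection).** *Let $\alpha<1/2$, with any number of groups. If $s_G<s_H$, then*

1. $\pi_H<\pi_G<1/2$;
2. $s_G\,z\!\left(\dfrac{n_H\pi_H+\pi_G}{n_H+1}\right)\le s_H\,z(\pi_G)$.

The proof, in Appendix A.2, moves one candidate between groups and applies Jensen's inequality. By part 1 and reflection, $D=|\mathrm EK-q|$.

*Fixed quotas.* The next lemma, proved in Appendix A.3, bounds the contribution of one group to (2).

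**Lemma 3.2 (Cost of a Fixed Quota).** *Let $X_1,\dots,X_N$ be independent standard normal variables.*

1. *For any random set of indices $R$ with $\mathrm E|R|=Nx$, we have $\mathrm E\sum_{i\in R}X_i\le NI(x)$.*
2. *If $k=Nx$ is an integer, the expected sum of the $k$ largest $X_i$ is at least $NI(x)-h(x)/2$.*

Thus any algorithm that selects $k$ $A$-candidates *on average* has surplus at most $F(k)$. The algorithm that *always* takes the best $k$ from $A$ and the best $m-k$ from $B$ has surplus $Q(k)\ge F(k)-L(k)$.

*$\gamma$-rules.* The count $K^\gamma$ is random and depends on the estimates. An exchange argument reduces the comparison of two such rules to the two bounds just stated.

**Lemma 3.3 (Tightening a Rule).** *Let $\mathcal B_2\subseteq\mathcal B_1$ be any two intervals containing $\lfloor q\rfloor$ and $\lceil q\rceil$. Let $K_j$ be the integer in $\mathcal B_j$ closest to $K$, and let $V_j$ be the surplus of the corresponding algorithm. Let $u$ be the largest integer in $\mathcal B_2\cap[k_-,k_+]$, and put $\Delta=\mathrm EK_1-\mathrm EK_2$. Then $u+\Delta\in[k_-,k_+]$ and*
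$$V_2-V_1\ge F(u)-F(u+\Delta)-L(u).\tag{4}$$

*Proof.* The best $k_-$ candidates of $A$ and the best $m-k_+$ of $B$ are always selected. Index the remaining positions by the integers $k\in(k_-,k_+]$. Position $k$ goes either to the $k$-th best $A$-candidate or to the $(m-k+1)$-th best $B$-candidate. Algorithm $j$ gives it to $A$ exactly when $k\le K_j$.

Let $l$ be the smallest integer in $\mathcal B_2\cap[k_-,k_+]$, so that $K_2=\min(u,\max(l,K_1))$. Put
$$\chi_k=\mathbf 1_{k\le K_1}-\mathbf 1_{k\le K_2}+\mathbf 1_{k\le u}.$$
This equals $1$ for $l<k\le u$, and $\mathbf 1_{k\le K_1}$ otherwise. So $\chi_k\in\{0,1\}$, and giving position $k$ to $A$ exactly when $\chi_k=1$ defines a valid algorithm.

Both the surplus and the number of selected $A$-candidates are affine in the indicators. The new algorithm therefore has surplus $V_1-V_2+Q(u)$ and selects $u+\Delta$ $A$-candidates on average. Lemma 3.2 gives $V_1-V_2+Q(u)\le F(u+\Delta)$ and $Q(u)\ge F(u)-L(u)$. ∎

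### 3.2 Fairness mechanisms improve selection quality in finite pools

**Theorem 1 (One Standard Deviation Suffices).** *Let $\alpha\ne1/2$ and $0\le\gamma<\gamma'\le1$. Put $\kappa=\sqrt{\pi/2}\,(s_A/n_A+s_B/n_B)$.*

1. *If $D\ge S$ and $\Delta:=D^\gamma-D^{\gamma'}\ge S$, then*
$$\mathcal U^{\gamma'}-\mathcal U^{\gamma}>\frac{\kappa}{m}\,(\Delta^2-S^2)\ge0 .$$
2. *If the distance from $\mathrm EK$ to $\mathcal B_\gamma$ is at least $\min\{S,\,1/(1-\gamma)\}$, then $\mathcal U^\gamma>\mathcal U^{\rm obl}$.*

*In particular, when $q$ is an integer,*
$$D\ge S\ \Longrightarrow\ \mathcal U^{\rm dp}>\mathcal U^{\rm obl},\qquad\qquad S\le D^\gamma\le D-S\ \Longrightarrow\ \mathcal U^{\rm dp}>\mathcal U^\gamma>\mathcal U^{\rm obl}.$$

The proof rests on the following estimate, proved in Appendix A.4. It says that a shift of one standard deviation is worth more than the cost of a fixed quota.

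**Lemma 3.4.** *If $\alpha<1/2$ and $D\ge S$, then $F(k)-F(k+S)>L(k)$ for all real $k\in[q,k_+-S]$.*

*Proof of Theorem 1.* First let $\alpha<1/2$. We have $F'(q)=(s_A-s_B)z(\alpha)<0$. Since $I\le1/\sqrt{2\pi}$, we also have $F''\le-2\kappa$. Hence
$$-F'(t)>2\kappa(t-q)\qquad\text{for } q\le t<k_+.\tag{5}$$

*Part 1.* Apply Lemma 3.3 to $\mathcal B_{\gamma'}\subseteq\mathcal B_\gamma$. Here $u\ge q$ and $u+S\le u+\Delta\le k_+$. By Lemma 3.4 and (5),
$$m(\mathcal U^{\gamma'}-\mathcal U^\gamma)>F(u+S)-F(u+\Delta)\ge\int_{u+S}^{u+\Delta}2\kappa(t-u)\,dt=\kappa(\Delta^2-S^2).$$

*Part 2.* Let $t=\max\mathcal B_\gamma$. Since $\mathrm EK>q$, the distance in question is $v=\mathrm EK-t$. If $v\ge S$, part 1 applies to the pair $(0,\gamma)$. Suppose then that $v\ge1/(1-\gamma)$.

Put $x=t/n_A$ and $y=(m-t)/n_B$. Since $q\le t<\mathrm EK$, Lemma 3.1 gives $0<y\le\alpha\le x<1/2$. The definition of $\mathcal B_\gamma$ gives
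$$x-y\ge(1-\gamma)x.\tag{6}$$
As $z(x)>0$ and $I$ is increasing on $[0,1/2]$,
$$-F'(t)=s_Bz(y)-s_Az(x)>s_B\big(z(y)-z(x)\big)\ge s_B\frac{x-y}{I(x)}\ge s_B(1-\gamma)h(x).$$

Apply Lemma 3.3 to $\mathcal B_\gamma\subseteq\mathcal B_0$. We have $q\le u\le t$, and $u+\Delta\ge\mathrm EK$ because $K^\gamma\le u$. Both $u/n_A$ and $(m-u)/n_B$ are at most $x$, so $L(u)\le s_Bh(x)$. Since $F$ is concave and decreasing on $[q,k_+]$,
$$m(\mathcal U^\gamma-\mathcal U^{\rm obl})\ge F(t)-F(t+v)-L(u)\ge-vF'(t)-s_Bh(x)>0 .$$

*The case $\alpha>1/2$.* Apply the reflection. The reflected intervals are nested and contain both roundings of the reflected quota, so only (6) needs checking. Now $x$ and $y$ are the rejection rates of $A$ and $B$ at $\min\mathcal B_\gamma$, and so $1-x\le\gamma(1-y)$. Hence $x-y\ge(1-\gamma)(1-y)\ge(1-\gamma)x$, because $x,y<1/2$. ∎

### 3.3 Explicit pool sizes and the large-population limit

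Define $\theta$ by $\sum_Gp_G\Phi^c(s_G\theta)=\alpha$, and put $x_G^\infty=\Phi^c(s_G\theta)$. These are the limiting group oblivious selection rates of [4]. They differ from $\alpha$ when $\alpha\ne1/2$.

**Corollary 3.5.** *If $q$ is an integer, $\alpha\ne1/2$ and*
$$n\ge\frac{\alpha(1-\alpha)}{p_A^2(x_A^\infty-\alpha)^2},$$
*then $\mathcal U^{\rm dp}>\mathcal U^{\rm obl}$.*

*Proof.* Group oblivious selection ranks candidates by $X_i/s_{G_i}$. Let $N$ count the candidates for whom this exceeds $\theta$, and let $N_A$ count those in $A$. Then $\mathrm EN=m$, $\operatorname{Var}N\le n\alpha(1-\alpha)$, and
$$-(N-m)_+\le K-N_A\le(m-N)_+ .$$
The two positive parts have equal expectations, each at most $b:=\frac12\sqrt{n\alpha(1-\alpha)}$. Hence $D\ge n_A|x_A^\infty-\alpha|-b\ge b\ge S$, and Theorem 1 applies. ∎

The running example of [4] has $\sigma_W=1$, $\sigma_A=3$, $\sigma_B=0.2$ and $p_A=0.4$. At $\alpha=0.1$ we have $x_A^\infty>0.23$, so $n\ge34$ suffices. This covers every pool size at which exact parity is feasible for these parameters.

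Theorem 1 also implies (1). The last proof shows that $\mathrm E|K-n_Ax_A^\infty|=O(\sqrt n)$. For fixed parameters, $D^\gamma/n$ therefore has a limit that is nonincreasing in $\gamma$ and vanishes only at $\gamma=1$, while $S=O(\sqrt n)$. If two rules have different limits, part 1 bounds their utility gap below by a positive constant. If they have the same limit, their selections differ in $o(n)$ candidates on average, and the gap tends to zero by the Cauchy–Schwarz inequality.

## 4 The Threshold Is Optimal

When the disparity is of the order of a standard deviation, the gain and the cost of parity are comparable. Their difference can then be computed.

**Theorem 2 (Exact Asymptotic Threshold).** *Consider problems with integer $q$, fixed $\sigma_W$ and $n\to\infty$. Suppose that $p_A$ and $\alpha$ converge in $(0,1)$, that $s_A$ and $s_B$ have positive and possibly equal limits, and that $D/S\to\zeta<\infty$. Then, with all parameters at their limits,*
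$$m(\mathcal U^{\rm dp}-\mathcal U^{\rm obl})\to\frac{h(\alpha)}2(s_A+s_B+\bar s)(\zeta^2-\lambda),\qquad \lambda=\frac{s_A+s_B-(p_As_A^3+p_Bs_B^3)/\bar s^{\,2}}{s_A+s_B+\bar s}.$$
*Moreover, for every $c\in(0,1)$ there is a problem with integer $q$, $\alpha<1/2$ and $D\ge cS$ in which $\mathcal U^{\rm dp}<\mathcal U^{\rm obl}$.*

The proof, in Appendix A.5, expands both utilities to second order. When the variances merge, $\lambda=1/3$. When group $B$ is small and much more precisely evaluated, $\lambda$ can approach $1$.

Theorem 2 also treats $\alpha=1/2$, where the limit model gives a tie. There $D=0$, so in large pools parity wins if $\lambda<0$ and loses if $\lambda>0$. For groups of equal size, $\lambda<0$ exactly when $s_B/s_A>2+\sqrt3$.

## 5 Selection with Many Groups

Now allow any number of groups, at least two, each with its own $\sigma_G$. Suppose that every $\alpha n_G$ is an integer. Demographic parity takes the $\alpha n_G$ best estimated candidates of each group. Define
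$$D_G=n_G(\pi_G-\alpha),\qquad S_G=\sqrt{\alpha(1-\alpha)\,n_G(1-p_G)} .$$
With two groups, $|D_G|=D$ and $S_G=S$.

**Theorem 3 (Many Groups).** *If $\alpha\ne1/2$ and $|D_G|\ge S_G$ for every group $G$, then $\mathcal U^{\rm dp}>\mathcal U^{\rm obl}$.*

The proof, in Appendix A.6, averages Lemma 3.1(2) over pairs of an overrepresented and an underrepresented group.

## 6 Discussion and Extensions

In the implicit variance model, an expected disparity of one standard deviation guarantees that parity raises utility. This is below the two or three standard deviations customarily taken as evidence of discrimination [2]. Our condition concerns the expected disparity, however, and not the outcome of a single selection round.

*Bias and group-dependent priors.* Lemmas 3.2 and 3.3 do not use how $K$ is generated. They therefore apply to the model of [5], with additive biases and priors $N(\mu_G,\eta_G^2)$. There one takes $s_G=\eta_G^2/\sqrt{\eta_G^2+\sigma_G^2}$ and $V=m\,\mathcal U$, and adds $\mu_Ak+\mu_B(m-k)$ to $F(k)$. Inequality (4) then holds with $L\le0.32(s_A+s_B)$. We do not claim the threshold of one standard deviation for that model.

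*Open questions.* Our proofs use normality and concern one-stage selection. We do not know the thresholds for other distributions or for two stages, nor the best margin that could replace $1/(1-\gamma)$.

## A Omitted Proofs

### A.1 Inequalities for the normal distribution

**Lemma A.1.**

(a) *The function $h$ is concave and symmetric about $1/2$, and $I h'\le2/3$.*

(b) *If $0<t\le x$ and $x+t<1$, then*
$$z(x)-z(x+t)\ge\frac{2t}{3I(x)},\qquad I(x)-I(x+t)\ge-z(x)t+\frac{t^2}{3I(x)} .$$

(c) *If $0<t<x\le1/2$, then*
$$z(x-t)-z(x)\ge\frac t{I(x)},\qquad I(x)-I(x-t)\ge z(x)t+\frac{t^2}{2I(x)} .$$

*Proof.* (a) Symmetry is clear. Take $x\le1/2$, and write $z=z(x)\ge0$, $\phi=\phi(z)$, $J=x(1-x)$ and $w=1-2x$. Differentiation in $x$ gives
$$Ih'=w-\frac{zJ}\phi,\qquad I^3h''=-(1+2z^2)R,\qquad\text{where } R=\frac{2\phi^2+2z\phi w}{1+2z^2}-J .$$
Using $dw/dz=2\phi$ and $dJ/dz=-w\phi$, we find
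$$\frac{(1+2z^2)^2}{\phi}\,\frac{dR}{dz}=w(3-2z^2)-8z\phi .$$
Now $0\le w\le2z\phi(0)=2z\phi\,e^{z^2/2}$ and $3-2z^2\le3e^{-2z^2/3}$. The right side is therefore at most $-2z\phi$. So $R$ decreases to its limit $0$ as $z\to\infty$, which gives $R>0$ and $h''<0$.

For $x\ge1/2$ we then have $h'\le0$. For $0\le z\le1/\sqrt2$ we have $Ih'\le w\le1/\sqrt\pi<2/3$. For $z\ge1/\sqrt2$, the standard tail bound $x\ge z\phi/(1+z^2)$ gives
$$Ih'\le(1-x)\left(1-\frac{z^2}{1+z^2}\right)\le\frac23 .$$

(b) Concavity and $I(0)=0$ give $I(x+\tau)\le I(x)(1+\tau/x)$. Since $t\le x$,
$$z(x)-z(x+t)=\int_0^t\frac{d\tau}{I(x+\tau)}\ge\frac{x\log(1+t/x)}{I(x)}\ge\frac{t\log2}{I(x)}\ge\frac{2t}{3I(x)} .$$
Integrating in $t$ gives the second inequality.

(c) Use $I(x-\tau)\le I(x)$ in the same way. ∎

### A.2 Proof of Lemma 3.1

The algorithm ranks the variables $Y_i=X_i/s_{G_i}$, whose densities $f_i$ are even. For $i\ne j$, let $N_{ij}(y)$ be the number of the other $n-2$ variables that exceed $y$. Put $\rho_{ij}(y)=\mathrm P(N_{ij}(y)=m-1)$.

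*Step 1: an asymmetry.* We claim that
$$\rho_{ij}(y)>\rho_{ij}(-y)\qquad\text{for }y>0.\tag{7}$$
For $l\ne i,j$, the odds $o_l=\mathrm P(Y_l>y)/\mathrm P(Y_l\le y)$ lie in $(0,1)$. We have
$$\mathrm P(N_{ij}(y)=k)=\binom{n-2}k\,\bar e_k\prod_{l\ne i,j}\mathrm P(Y_l\le y),$$
where $\bar e_k$ is the expected product of the first $k$ odds in a uniformly random order. This expectation strictly decreases with $k$. By symmetry, $\rho_{ij}(-y)=\mathrm P(N_{ij}(y)=n-1-m)$. The binomial coefficients at $m-1$ and $n-1-m$ are equal, and $m-1<n-1-m$. This proves (7).

*Step 2: moving one candidate.* Candidate $i$ is selected with probability
$$\int f_i(y)\Big[\mathrm P(N_{ij}(y)\le m-1)-\mathrm P(Y_j>y)\rho_{ij}(y)\Big]dy .$$
Increasing the variance of $Y_j$ adds to $\mathrm P(Y_j>y)$ an odd function that is positive for $y>0$. By (7), it strictly lowers the selection probability of every $i\ne j$. The probabilities sum to $m$, so it raises that of $j$.

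Take $i\in G$ and $j\in H$, and move $j$ to $G$. The probability of $i$ falls, that of $j$ rises, and they become equal. Hence $\pi_G>\pi_H$.

Now move $i$ to $H$ instead, and let $\pi'$ be the new common probability in $H\cup\{i\}$. Every candidate outside this set gains, so
$$(n_H+1)\pi'\le n_H\pi_H+\pi_G.\tag{8}$$

*Step 3: Jensen's inequality.* Let $T$ be the $m$-th largest of the $Y_j$ with $j\ne i$. Then $\pi_G=\mathrm E\,\Phi^c(s_GT)$ and $\pi'=\mathrm E\,\Phi^c(s_HT)$. The density of $T$ is $g=\sum_{j\ne i}f_j\rho_{ij}$, so $g(y)>g(-y)$ for $y>0$.

Let $T^*$ have density $g(y)-g(-y)$ on $(0,\infty)$ and its remaining mass at $0$. Since $\Phi^c-1/2$ is odd, replacing $T$ by $T^*$ changes neither expectation. Thus $\pi_G=\mathrm E\xi$ with $\xi=\Phi^c(s_GT^*)\in(0,1/2]$, and $\pi_G<1/2$.

Put $r=s_H/s_G>1$. The map $x\mapsto\Phi^c(rz(x))$ has derivative $r\exp(-(r^2-1)z(x)^2/2)$, so it is convex on $(0,1/2]$. Therefore
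$$\pi'=\mathrm E\,\Phi^c(rz(\xi))\ge\Phi^c(rz(\pi_G)).$$
Combining this with (8) and applying the decreasing function $z$ proves part 2. ∎

### A.3 Proof of Lemma 3.2

*Part 1.* Among events $E$ of probability $x_i$, the quantity $\mathrm E[X_i\mathbf 1_E]$ is largest for $E=\{X_i>z(x_i)\}$, where it equals $I(x_i)$. Take $x_i=\mathrm P(i\in R)$, sum over $i$, and use the concavity of $I$.

*Part 2.* The cases $k=0$ and $k=N$ are trivial. Otherwise, let $T$ be the $k$-th largest of $X_2,\dots,X_N$. Then $\beta=\Phi^c(T)$ has the $\mathrm{Beta}(k,N-k)$ law, with mean $x$. The expected sum of the $k$ largest variables is
$$N\,\mathrm E[X_1\mathbf 1_{X_1>T}]=N\,\mathrm EI(\beta).\tag{9}$$

For bounded increasing $g\in C^1(0,1)$, integration by parts gives the standard identity (see [8])
$$N\,\mathrm E[(\beta-x)g(\beta)]=\mathrm E[\beta(1-\beta)g'(\beta)].$$
Apply it to
$$g(b)=\frac{I(x)-I(b)}{b-x}=-\int_0^1z\big(x+t(b-x)\big)\,dt .$$
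By the concavity of $I$,
$$N\big(I(x)-\mathrm EI(\beta)\big)=\int_0^1t\,\mathrm E\frac{\beta(1-\beta)}{I(x+t(\beta-x))}\,dt\le\int_0^1t\,\mathrm EH_t(\beta)\,dt,$$
where
$$H_t(b)=\frac{b(1-b)}{tI(b)+(1-t)I(x)} .$$
The function $H_t$ is a weighted harmonic mean of the positive concave functions $h(b)$ and $b(1-b)/I(x)$. A weighted harmonic mean is jointly concave and nondecreasing in its arguments, so $H_t$ is concave. Hence $\mathrm EH_t(\beta)\le H_t(x)=h(x)$, and the last integral is at most $h(x)/2$. ∎

### A.4 Proof of Lemma 3.4

Put $d_G=S/n_G$. From (3) and $\alpha<1/2$ we get $n_G\ge3$ and $d_G^2<\alpha/n_G\le\alpha^2$. We also have
$$S(d_A+d_B)=\alpha(1-\alpha),\qquad S^2=(1-\alpha)\frac{(\alpha n_A)(\alpha n_B)}{\alpha n_A+\alpha n_B}\ge\frac14 .$$

*The case $k=q$.* Write $z_0=z(\alpha)$ and $I_0=I(\alpha)$. Since $\pi_A=\alpha+D/n_A$, $\pi_B=\alpha-D/n_B$ and $D\ge S$,
$$\pi_A\ge\alpha+d_A,\qquad\frac{n_B\pi_B+\pi_A}{n_B+1}=\alpha-\frac D{n_B}\cdot\frac{n_A-1}{n_A}\cdot\frac{n_B}{n_B+1}\le\alpha-\frac{d_B}2 .$$
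Lemma 3.1(2) then gives $s_Az(\alpha-d_B/2)\le s_Bz(\alpha+d_A)$. By the first inequalities of Lemma A.1(b,c),
$$(s_B-s_A)z_0I_0\ge\tfrac12s_Ad_B+\tfrac23s_Bd_A.\tag{10}$$
By the second inequalities of Lemma A.1(b,c), then (10), and then $s_B>s_A$,
$$\begin{aligned}F(q)-F(q+S)&\ge\frac S{I_0}\Big[(s_B-s_A)z_0I_0+\tfrac13s_Ad_A+\tfrac12s_Bd_B\Big]\\&\ge\frac S{I_0}\Big[\frac{s_A+2s_B}3\,d_A+\frac{s_A+s_B}2\,d_B\Big]\\&>\frac{s_A+s_B}2\cdot\frac{S(d_A+d_B)}{I_0}=L(q).\end{aligned}$$

*The case $k>q$.* Put $x=k/n_A\ge\alpha$ and $y=(m-k)/n_B\le\alpha$. Then $F(k)-F(k+S)-L(k)$ equals
$$s_A\Big\{n_A\big[I(x)-I(x+d_A)\big]-\tfrac12h(x)\Big\}+s_B\Big\{n_B\big[I(y)-I(y-d_B)\big]-\tfrac12h(y)\Big\}.$$
It suffices to show that both braces are nondecreasing in $k$. As $k$ grows, $y$ decreases. The second brace then increases, because $I$ is concave and $h$ is increasing on $[0,1/2]$. By Lemma A.1(a,b) and $S\ge1/2$, the derivative of the first brace in $x$ is
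$$n_A\big[z(x)-z(x+d_A)\big]-\tfrac12h'(x)\ge\frac{2S-1}{3I(x)}\ge0 .\qquad∎$$

### A.5 Proof of Theorem 2

*Step 1: fluctuations of the cutoff.* Use $\theta$ and $x_G^\infty$ from Section 3.3, computed with the parameters of the $n$-th problem. They converge along the sequence. Put
$$f=\sum_Gp_Gs_G\phi(s_G\theta),\qquad v=\sum_Gp_Gx_G^\infty(1-x_G^\infty).$$
Let $T_G$ be the $m$-th largest of the $Y_i=X_i/s_{G_i}$ after one $G$-candidate is removed, and let $\xi_G=\Phi^c(s_GT_G)$. Conditioning on $T_G$ gives
$$\pi_G=\mathrm E\xi_G,\qquad V^{\rm obl}=\sum_Gs_Gn_G\,\mathrm EI(\xi_G).\tag{11}$$

The event $\sqrt n(T_G-\theta)>t$ says that a sum of $n-1$ independent Bernoulli variables is at least $m$. For fixed $t$, this sum has mean $m-\sqrt n ft+o(\sqrt n)$ and variance $nv+o(n)$. By the central limit theorem, $\sqrt n(T_G-\theta)$ is asymptotically $N(0,v/f^2)$.

Hoeffding's inequality gives $\mathrm P(\sqrt n|T_G-\theta|>t)\le C_1e^{-C_2t^2}$ for $0\le t\le\sqrt n$, with positive constants independent of $n$. Since $\xi_G$ is a bounded Lipschitz function of $T_G$, every moment of $\sqrt n(\xi_G-x_G^\infty)$ stays bounded. The delta method and uniform integrability now give
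$$\pi_G=x_G^\infty+o(n^{-1/2}),\qquad n\operatorname{Var}\xi_G=\frac{s_G^2\phi(s_G\theta)^2v}{f^2}+o(1),\qquad\mathrm E|\xi_G-\pi_G|^3=O(n^{-3/2}).\tag{12}$$
This step does not use the assumption on $D/S$.

*Step 2: expansion of the surpluses.* Write $z_0,I_0,h_0$ for the values of $z,I,h$ at $\alpha$. Let $\delta=\mathrm EK-q$, which is $O(\sqrt n)$ by assumption. By (12),
$$s_A\theta=z_0-\frac\delta{n_AI_0}+o(n^{-1/2}),\qquad s_B\theta=z_0+\frac\delta{n_BI_0}+o(n^{-1/2}).$$
Eliminating $\theta$ and multiplying by $\delta$ gives
$$(s_B-s_A)z_0\delta=\frac{\delta^2}{I_0}\Big(\frac{s_B}{n_A}+\frac{s_A}{n_B}\Big)+o(1)=h_0\zeta^2\bar s+o(1).$$
Taylor's formula and the identity $s_Ap_B+s_Bp_A=s_A+s_B-\bar s$ then give
$$\begin{aligned}F(q)-F(q+\delta)&=(s_B-s_A)z_0\delta+\frac{\delta^2}{2I_0}\Big(\frac{s_A}{n_A}+\frac{s_B}{n_B}\Big)+o(1)\\&=\frac{h_0}2\zeta^2(s_A+s_B+\bar s)+o(1).\end{aligned}\tag{13}$$

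For $x$ in a compact subset of $(0,1)$, the second-order Taylor expansion of $I(b)$ at $x$ has error $O(|b-x|^3)$, uniformly in $b\in[0,1]$. Moreover $s_G\theta-z_0\to0$, so the variance in (12) simplifies to $n\operatorname{Var}\xi_G=\alpha(1-\alpha)s_G^2/\bar s^2+o(1)$. Expanding (11) at $\pi_G$ yields
$$V^{\rm obl}=F(q+\delta)-\frac{h_0}2\cdot\frac{p_As_A^3+p_Bs_B^3}{\bar s^2}+o(1).\tag{14}$$

For parity, apply (9) in each group. The Beta variable has mean $\alpha$, variance $\alpha(1-\alpha)/(n_G+1)$ and third absolute central moment $O(n^{-3/2})$. Hence
$$V^{\rm dp}=F(q)-\frac{h_0}2(s_A+s_B)+o(1).\tag{15}$$
Equations (13)–(15) give the stated limit.

*Step 3: optimality.* The value of $\lambda$ depends only on $p_A$ and $s_A/s_B$, and this ratio can take any value in $(0,1)$. With $s_A/s_B=\epsilon$ and $p_B=\epsilon^3$, we have $\lambda\to1$ as $\epsilon\to0$. Fix a rational $\epsilon$ with $\lambda>c^2$.

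Let $n$ and $m$ run through multiples of the denominator of $p_A$, with $\alpha=1/2-\tau/\sqrt n+O(1/n)$ for a constant $\tau>0$. Then $q$ is an integer. Linearizing $\Phi^c$ at $0$ gives $x_A^\infty-\alpha\sim(1-s_A/\bar s)\tau/\sqrt n$. By (12),
$$D/S\to\zeta=2\tau\sqrt{p_A/p_B}\,(1-s_A/\bar s).$$
Choose $\tau$ so that $c<\zeta<\sqrt\lambda$. For large $n$ we then have $D\ge cS$ and $\mathcal U^{\rm dp}<\mathcal U^{\rm obl}$. ∎

### A.6 Proof of Theorem 3

By Theorem 1 and reflection, we may assume that there are at least three groups and that $\alpha<1/2$. Write $z_0,I_0,h_0$ as above. Every group has $n_G\ge3$ and $d_G:=S_G/n_G<\alpha$.

From now on, $G$ ranges over the overrepresented groups ($D_G>0$) and $H$ over the underrepresented ones. Both kinds exist because the disparities sum to zero. Lemma 3.1(1) gives $s_G<s_H$ for each such pair.

*Step 1: one pair of groups.* The quota of $H$ is at least $1$, and the other quotas sum to at least $2$. Hence
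$$S_H^2=(1-\alpha)\frac{\alpha n_H(m-\alpha n_H)}m\ge\frac23(1-\alpha).$$
It follows that $\pi_G-\alpha<\frac12-\alpha\le\frac12\sqrt{1-\alpha}\le\frac23S_H$. Therefore
$$\alpha-\frac{n_H\pi_H+\pi_G}{n_H+1}=\frac{|D_H|-(\pi_G-\alpha)}{n_H+1}\ge\frac{S_H}{3(n_H+1)}\ge\frac{d_H}4 .$$
Also $\pi_G\ge\alpha+d_G$. As in (10), Lemmas 3.1(2) and A.1 give
$$(s_H-s_G)z_0I_0\ge\tfrac14s_Gd_H+\tfrac23s_Hd_G.\tag{16}$$

*Step 2: averaging.* Let $M=\sum_GD_G=\sum_H|D_H|$, and put
$$s_o=\frac1M\sum_GD_Gs_G,\qquad s_u=\frac1M\sum_H|D_H|s_H,\qquad a=\sum_G(1-p_G),\qquad b=\sum_H(1-p_H).$$
Multiply (16) by $D_G|D_H|/M$ and sum over pairs. We have $D_Gd_G\ge\alpha(1-\alpha)(1-p_G)$, and similarly for $H$. Thus
$$Mz_0(s_u-s_o)\ge h_0\big(\tfrac14s_ob+\tfrac23s_ua\big).\tag{17}$$

The function $t\mapsto I_0+z_0t-I(\alpha+t)$ grows as $t$ moves away from $0$ in either direction. Lemma A.1(b,c), applied at $d_G$ and $d_H$, therefore gives
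$$n_G\big(I_0-I(\pi_G)\big)\ge-z_0D_G+\tfrac13h_0(1-p_G),\qquad n_H\big(I_0-I(\pi_H)\big)\ge z_0|D_H|+\tfrac12h_0(1-p_H).$$
Apply Lemma 3.2 to every group, and then use (17) and $s_G<s_u$:
$$V^{\rm dp}-V^{\rm obl}\ge Mz_0(s_u-s_o)-\frac{h_0}2\bar s-\frac{h_0}6\sum_Gs_G(1-p_G)>\frac{h_0}2\Big(\tfrac12s_ob+s_ua-\bar s\Big).$$

*Step 3: the last bracket is nonnegative.* The ratio $|D_H|/n_H=\alpha-\pi_H$ is nondecreasing in $s_H$. Chebyshev's sum inequality gives $\sum_Hp_Hs_H\le s_u\sum_Hp_H$. Together with $s_G<s_u$, this gives $\bar s\le s_u$.

If at least two groups are overrepresented, then $a\ge1$, and so $s_ua\ge\bar s$.

Otherwise there is one overrepresented group $G$ and at least two underrepresented groups. Then $s_o=s_G$, $a=\sum_Hp_H$ and $b\ge1+p_G\ge2p_G$. Hence
$$\tfrac12s_ob+s_ua\ge p_Gs_G+\sum_Hp_Hs_H=\bar s .\qquad∎$$
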